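# The existence problem for the multivariate Hermite distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate Hermite distribution has a probability generating function that is the exponential of a polynomial. Milne and Westcott asked which polynomials occur. For every fixed dimension and degree we give a necessary and sufficient condition outside one explicit hypersurface: finitely many probabilities must be nonnegative, and their number is polynomial in the size of the coefficients and in the inverse distance to the hypersurface. On the hypersurface the problem is undecidable, for degree 10 in a fixed dimension and for dimension 9 with a fixed degree. The bivariate problem, with unrestricted degree, is at least as hard as deciding whether a plane curve has a point with nonnegative integer coordinates. Nevertheless, for fixed dimension and degree, a $\sqrt n$-consistent estimator that always defines a distribution, as the parametric bootstrap requires, can be computed with polynomially many arithmetic operations.

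## 1. Introduction

Overdispersed counts are often modelled by letting the rate of a Poisson law be random. A normal rate leads formally to the Hermite distribution [11]. González-Albornoz and Novoa-Muñoz [8] test the fit of a bivariate version by estimating its parameters and resampling from the fitted law. Since a normal rate can be negative, the fitted formula need not define a law. Both the null hypothesis and the bootstrap therefore depend on a prior question: for which real polynomials $P$ is $\exp\{P(t)-P(1)\}$ a probability generating function (pgf)?

Nonnegative coefficients suffice, but they are not necessary. In one variable, Lévy [12] determined where sufficiently small negative coefficients can be placed. Milne and Westcott [15] posed the characterization problem in several variables and, using results of Cuppens [5], studied the occurrence of negative coefficients. In present terminology, the problem asks which finitely supported signed measures on $\mathbb N_0^d$ are quasi-Lévy measures of a distribution [3]. We know of no earlier general criterion for a multivariate polynomial with given coefficients.

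The closest analytic results are Hayman's asymptotic formula for the coefficients of $e^P$ in one variable [9] and its multivariate versions [2, 7], which concern regions where the saddle point distribution is asymptotically normal. An existence criterion must also cover indices with some bounded coordinates, and it needs a quantitative threshold. For the related problem of high powers of a polynomial, see [14, 16]. All these works use strict forms of the inequality $|f(t)|\le f(|t|)$, and so do we.

The purpose of this paper is to answer the question of Milne and Westcott. We attach to $P$ a number $\Delta$, its margin in that inequality, and find three cases.

* If $\Delta<0$, there is no distribution. This case is classical.
* If $\Delta>0$, existence is decided by a finite, polynomially bounded list of inequalities.
* If $\Delta=0$, and the dimension and degree are large enough, no algorithm decides existence.

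The third case already arises when the Poisson rates are affine functions of a single normal variable.

Section 2 defines the family and the margin. Section 3 proves the finite criterion, and Section 4 treats the hypersurface $\Delta=0$. Section 5 constructs the estimator, and Section 6 gives two bivariate examples.

We use the following notation: $\mathbb N_0=\{0,1,2,\dots\}$; $e_i$ is the $i$th unit vector and $\mathbf 1$ a vector of ones; $\|\cdot\|$ is the maximum norm; for $k\in\mathbb N_0^d$, $|k|=\sum k_i$, $k!=\prod k_i!$ and $t^k=\prod t_i^{k_i}$; inequalities between vectors are coordinatewise; for power series, $f\preceq g$ means that $g-f$ has nonnegative coefficients; $\langle x\rangle$ is the distance from $x$ to $2\pi\mathbb Z$, so that $1-\cos x$ is comparable to $\langle x\rangle^2$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the set $S$ introduced below.

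## 2. Preliminaries

Let $S\subset\mathbb N_0^d\setminus\{0\}$ be finite, with $|s|\le m$ for all $s\in S$. For $c\in\mathbb R^S$ write
$$P_c(t)=\sum_{s\in S}c_st^s,\qquad e^{P_c(t)}=\sum_{k\in\mathbb N_0^d}a_k(c)\,t^k .$$
The function $\exp\{P_c(t)-P_c(\mathbf 1)\}$ is a pgf exactly when $c$ belongs to the parameter space
$$\Theta=\{c\in\mathbb R^S:\ a_k(c)\ge0\text{ for all }k\}.$$
The coefficients are polynomials in $c$, given by $a_0=1$ and
$$k_ia_k=\sum_{s\in S,\ s\le k}s_ic_s\,a_{k-s}.\tag{1}$$

**Assumption 1.** $S$ contains every $e_i$ and every $e_i+e_j$ with $i\ne j$. If $s\in S$, $s'\in\mathbb N_0^d\setminus\{0\}$ and $s'\le s$, then $s'\in S$.

This assumption is in force throughout. It holds for the family of Milne and Westcott,
$$S_{d,m}=\{s\in\mathbb N_0^d:1\le|s|\le m\},\qquad m\ge2 .$$
(The case $m=1$ is trivial.) It also holds for $\{0,1,2\}^d\setminus\{0\}$, which accommodates the multivariate Poisson law with jointly normal rates.

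**Remark 1.** In the model of [8], put $L(t)=\lambda_1t_1+\lambda_2t_2+\lambda_3t_1t_2$, with $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$. Then
$$P=\{\mu-\sigma^2L(\mathbf 1)\}L+\tfrac12\sigma^2L^2 .$$
The law exists if and only if $\mu\ge\sigma^2(\lambda_1+\lambda_2+\lambda_3)$: this condition gives $P\succeq0$, and if it fails then $a_{(1,0)}<0$. The condition $\mu>\sigma^2(\lambda_i+\lambda_3)$, $i=1,2$, stated in [8] is thus not sufficient.

For $r\in(0,\infty)^d$ and $\theta\in\mathbb R^d$ let
$$D_c(r,\theta)=P_c(r)-\operatorname{Re}P_c(r_1e^{\mathrm i\theta_1},\dots,r_de^{\mathrm i\theta_d})=\sum_{s\in S}c_sr^s\{1-\cos(s\cdot\theta)\}.$$
The *margin* of $c$ is
$$\Delta(c)=\inf\left\{\frac{D_c(r,\theta)}{D_{\mathbf 1}(r,\theta)}:\ D_{\mathbf 1}(r,\theta)>0\right\}.$$

We use two facts from real algebraic geometry [4]. A set defined from polynomial inequalities by logical operations and real quantifiers is semialgebraic, and the quantifiers can be eliminated effectively (Tarski–Seidenberg). A semialgebraic function of one variable grows at most polynomially at infinity.

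**Proposition 1.**

(a) *If $a_k(c)\ge0$ for $|k|\le N$ and $c'\ge c$, then $a_k(c')\ge0$ for $|k|\le N$. In particular, $c\in\Theta$ implies $c'\in\Theta$.*

(b) *The function $\Delta$ is concave, positively homogeneous, 1-Lipschitz and semialgebraic, and $\Delta(c+\tau\mathbf 1)=\Delta(c)+\tau$.*

(c) *If $c\in\Theta$, then $\Delta(c)\ge0$.*

*Proof.* For (a), multiply $e^{P_c}$ by $e^{P_{c'-c}}\succeq0$. For (b), each quotient $D_c/D_{\mathbf 1}$ is a weighted average of the $c_s$, and $\cos(s\cdot\theta)$ is a polynomial in the $\cos\theta_i$ and $\sin\theta_i$. Part (c) is the triangle inequality for the series of $e^{P_c}$. ∎

Hence $\{\Delta=0\}$ is the boundary of a closed convex semialgebraic cone. Every line parallel to $\mathbf 1$ meets it exactly once, and its distance from $c$ is $|\Delta(c)|$. We call it the *critical hypersurface*.

## 3. The finite criterion

The first result shows that a positive margin leaves only finitely many signs in doubt. It holds on the whole orthant, including its faces.

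**Theorem 1.** *There is a constant $C=C(S)$ with the following property. If $0<\delta\le\Delta(c)$, $M\ge\max(1,\|c\|)$ and*
$$M+|k|^{1/m}\ge C\,(M/\delta)^{33},\tag{2}$$
*then $a_k(c)>0$.*

*Proof.* If $k_i=0$, we may set $t_i=0$. This preserves Assumption 1 and the inequality $D_c\ge\delta D_{\mathbf 1}$. Since $a_0=1$, we may therefore suppose that all $k_i\ge1$. Put $K=M/\delta\ge1$.

*Step 1: the saddle point.* Taking $\theta=hu$ and $h\to0$ in $D_c\ge\delta D_{\mathbf 1}$ gives, for all $r$ and $u$,
$$\sum_sc_sr^s(s\cdot u)^2\ge\delta\sum_sr^s(s\cdot u)^2.\tag{3}$$
Take $u=e_i$ and integrate with respect to $\log r_i$ from $-\infty$. We obtain
$$\sum_ss_ic_sr^s\ge\delta\sum_ss_ir^s.\tag{4}$$
Thus $P_c-\delta P_{\mathbf 1}$ is nondecreasing in each $r_i$, and $P_c(r)\ge\delta\sum r_i$. It follows that $P_c(r)-\sum k_i\log r_i$ attains a minimum on $(0,\infty)^d$.

Fix a minimizer $r$ and put $\lambda_s=c_sr^s$. Then $\sum\lambda_ss=k$. With $\varphi(x)=e^{\mathrm ix}-1-\mathrm ix$, Cauchy's formula reads
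$$a_kr^ke^{-P_c(r)}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{\Phi(\theta)}d\theta,\qquad\Phi(\theta)=\sum_s\lambda_s\varphi(s\cdot\theta),\tag{5}$$
and $\operatorname{Re}\Phi=-D_c(r,\cdot)$.

Let $R=\max(1,r_1,\dots,r_d)$ and $W=\delta R$. Since $|k|\lesssim MR^m\le(MR)^m$, the left side of (2) is $\lesssim MR=KW$. By choosing $C$ large we ensure that $K\le W^{1/32}$ and that $W$ exceeds any prescribed constant.

*Step 2: two consequences of Assumption 1.* Define
$$y_i=\delta\max\{r^s:s\in S,\ s_i\ge1\},\qquad b_i=\min(y_i,W).$$
By (4), $k_i\ge y_i$. We claim that
$$b_i\langle\theta_i\rangle^2\lesssim\delta D_{\mathbf 1}(r,\theta),\tag{6}$$
and that, with $i=j$ allowed,
$$\delta r^s\le y_ib_j/W\qquad\text{whenever }s\in S,\ s\ge e_i+e_j.\tag{7}$$

To prove (6), it suffices to write $e_i=s-s'$ with $s,s'\in S\cup\{0\}$ and $\delta r^s,\delta r^{s'}\ge b_i$, because $\langle\theta_i\rangle\le\langle s\cdot\theta\rangle+\langle s'\cdot\theta\rangle$. No condition on $r^{s'}$ is needed if $s'=0$. If $r_i\le1$, let $s$ attain the maximum defining $y_i$, and let $s'=s-e_i$. If $r_i>1$, choose $l$ with $r_l=R$. Take $(s,s')=(e_i,0)$ if $i=l$, and $(e_i+e_l,e_l)$ otherwise.

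Inequality (7) is immediate if $y_j\ge W$. Suppose that $y_j<W$. Then $\delta r_jR\le y_j$. This is clear if $R=1$. If $R=r_l>1$, then $y_l\ge W$, so $l\neq j$ and $e_j+e_l\in S$. Hence $r_j\le y_j/W$ in both cases. Multiplying by $\delta r^{s-e_j}\le y_i$ gives (7).

*Step 3: a Poisson–normal approximation.* Split the coordinates into $I=\{i:y_i\le W^{1/4}\}$ and its complement $J$. Either set may be empty. Let $S_0$ consist of the $s\in S$ that vanish on $I$, and put
$$H(\theta_J)=\sum_{s\in S_0}\lambda_s(s\cdot\theta)^2,\qquad\Phi_0(\theta)=\sum_{i\in I}k_i\varphi(\theta_i)-\tfrac12H(\theta_J),$$
$$\mathcal E(\theta)=\sum_{i=1}^db_i\theta_i^2+\delta\sum_{s\in S_0}r^s(s\cdot\theta)^2 .$$

Let $s\in S_0$. Since $b_j\ge W^{1/4}$ on $J$, we have $|s\cdot\theta|\lesssim W^{-1/8}\mathcal E^{1/2}$. Also $|\lambda_s|(s\cdot\theta)^2\le K\mathcal E$. Therefore
$$\lambda_s\varphi(s\cdot\theta)=-\tfrac12\lambda_s(s\cdot\theta)^2+O(KW^{-1/8}\mathcal E^{3/2}).$$

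Now let $s\notin S_0$, and choose $i\in I$ with $s_i\ge1$. The function $\varphi$ is 2-Lipschitz and vanishes at 0. Using (7) and $b_j|\theta_j|\le(W\mathcal E)^{1/2}$, we get
$$\Big|\lambda_s\varphi(s\cdot\theta)-\lambda_s\sum_{l\in I}s_l\varphi(\theta_l)\Big|\lesssim|\lambda_s|\sum_{j:\ s\ge e_i+e_j}|\theta_j|\lesssim KW^{-1/4}\mathcal E^{1/2}.$$
Summing over $s$ and using $\sum_s\lambda_ss_l=k_l$, we find
$$\Phi=\Phi_0+O\big(KW^{-1/8}(1+\mathcal E)^{3/2}\big).\tag{8}$$

*Step 4: the approximating integral.* Let $\mathcal D=[-\pi,\pi]^I\times\mathbb R^J$. We show that
$$-\operatorname{Re}\Phi_0\gtrsim\mathcal E\quad\text{on }\mathcal D.\tag{9}$$
For $i\in I$ we have $k_i(1-\cos\theta_i)\gtrsim b_i\theta_i^2$. Inequality (3) holds at every point of the orthant, so letting the coordinates in $I$ tend to zero gives
$$H(u)\ge\delta\sum_{s\in S_0}r^s(s\cdot u)^2,\qquad u\in\mathbb R^J.$$
Finally, (6) with $\theta=hu$ and $h\to0$ gives
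$$\sum_{j\in J}b_ju_j^2\lesssim\delta\sum_{s\in S}r^s(s\cdot u)^2 .$$
By (7), the terms with $s\notin S_0$ contribute $O(W^{-3/4}\sum_Jb_ju_j^2)$, which can be absorbed on the left. This proves (9).

In particular $H$ is positive definite, and
$$\Gamma:=\frac1{(2\pi)^d}\int_{\mathcal D}e^{\Phi_0}d\theta=\frac{1}{(2\pi)^{|J|/2}\sqrt{\det H}}\prod_{i\in I}\frac{e^{-k_i}k_i^{k_i}}{k_i!}>0 .$$
By Stirling's formula, the $i$th factor of the product is comparable to $k_i^{-1/2}$. The $k_i$ and the entries of $H$ are $\lesssim MR^m\le W^{2m}$. Consequently
$$\int_{\mathcal D}e^{\frac12\operatorname{Re}\Phi_0}d\theta\lesssim\Gamma,\qquad\Gamma\gtrsim W^{-md}.\tag{10}$$

*Step 5: comparison.* Let $\Omega=\{\theta\in\mathcal D:\mathcal E(\theta)\le W^{1/24}\}$, which is contained in $[-\pi,\pi]^d$. On $\Omega$, (8) gives
$$\Phi-\Phi_0=O(KW^{-1/16})=O(W^{-1/32}).$$
By (10), the integrals of $e^\Phi$ and $e^{\Phi_0}$ over $\Omega$ differ by $O(W^{-1/32}\Gamma)$. By (9) and (10), the integral of $|e^{\Phi_0}|$ over $\mathcal D\setminus\Omega$ is also $O(W^{-1/32}\Gamma)$.

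It remains to consider $\theta\in[-\pi,\pi]^d\setminus\Omega$. If $|\theta_j|>\pi/m$ for some $j\in J$, then (6) gives $\delta D_{\mathbf 1}\gtrsim W^{1/4}$. Otherwise $|s\cdot\theta|\le\pi$ for all $s\in S_0$, and this together with (6) gives $\delta D_{\mathbf 1}\gtrsim\mathcal E>W^{1/24}$. In both cases $-\operatorname{Re}\Phi\gtrsim W^{1/24}$. By the lower bound for $\Gamma$, this region contributes $O(W^{-1/32}\Gamma)$ as well. Hence (5) equals $\Gamma\{1+O(W^{-1/32})\}$, which is positive. ∎

**Remark 2.** If $\Delta(c)>0$, then (2) holds for $\tau c$ and every $k$ once $\tau$ is large, so $\tau c\in\Theta$. The closed cone generated by $\Theta$ is therefore exactly $\{\Delta\ge0\}$.

We can now state the criterion. Its second part makes no assumption on the margin.

**Theorem 2.** *There is an integer $\kappa=\kappa(S)$ such that, for $T\ge2$ and $\|c\|\le T$, the condition*
$$a_k(c)\ge0\quad\text{for all }|k|\le T^\kappa\tag{11}$$
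*has the following properties.*

(a) *If $|\Delta(c)|\ge1/T$, then (11) is necessary and sufficient for $c\in\Theta$.*

(b) *For any value of $\Delta(c)$, (11) implies $c+T^{-1}\mathbf 1\in\Theta$.*

*Proof.* Necessity is trivial. If $\Delta(c)\ge1/T$, Theorem 1 with $M=T$ and $\delta=1/T$ gives $a_k(c)>0$ for $|k|\ge(CT^{66})^m$. So (11) is sufficient when $\kappa$ is large.

To complete (a), we show that (11) fails if $\Delta(c)\le-1/T$. For $\Delta(c)<0$ define
$$\rho(c)=\inf\{\rho\ge1:\ D_c(r,\theta)<-1/\rho\text{ for some }r\in(0,\rho]^d\text{ and some }\theta\}.$$
This function is finite, locally bounded and semialgebraic. Its supremum over the compact set $\{\|c\|\le T,\ \Delta(c)\le-1/T\}$ is a finite, nondecreasing, semialgebraic function of $T$. That supremum is therefore less than $\rho:=T^{\kappa_1}$, for some $\kappa_1$ and all $T\ge2$.

For $c$ in this compact set, choose $r\in(0,\rho]^d$ and $\theta$ with $D_c(r,\theta)<-1/\rho$. Put $G=T|S|(2\rho)^m$, so that $|P_c(r)|\le G$ and $\sum_k|a_k|(2r)^k\le e^G$. If $a_k\ge0$ for $|k|\le N$, then
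$$e^{P_c(r)}(1+1/\rho)\le e^{P_c(r)-D_c(r,\theta)}\le\sum_k|a_k|r^k\le e^{P_c(r)}+2^{1-N}e^G .$$
Thus $2^{N-1}\le\rho e^{2G}$, which bounds $N$ by a fixed power of $T$. This proves (a) for every exponent $\kappa\ge\kappa_2$, say.

Take $\kappa=2\kappa_2$, so that $T^\kappa\ge(2T)^{\kappa_2}$, and suppose that (11) holds. Applying the preceding argument with $2T$ in place of $T$ gives $\Delta(c)>-1/(2T)$. Hence $c'=c+T^{-1}\mathbf 1$ satisfies $\Delta(c')>1/(2T)$ and $\|c'\|\le2T$. By Proposition 1(a), $a_k(c')\ge0$ for $|k|\le(2T)^{\kappa_2}$. Part (a) now gives $c'\in\Theta$. ∎

Near any point outside the critical hypersurface, $\Theta$ is thus defined by finitely many polynomial inequalities. For fixed $S$, membership of a rational $c$ with $\Delta(c)\ne0$ is decidable: find a suitable $T$ by quantifier elimination and check (11) by means of (1). We have not tried to optimize the exponents.

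## 4. The critical hypersurface

The restriction on the margin in Theorem 2(a) cannot be removed. Encoding the values of a Diophantine polynomial as Taylor coefficients is a familiar source of undecidability in analysis; compare [1, 6]. Here the encoding must sit inside the exponential of a polynomial without creating any other negative coefficient. Mixing with one normal variable achieves this.

**Proposition 2.** *There are power series $A_0,A_1\succeq0$ in $(u,v)$, containing only terms of even total degree, such that*
$$\exp\{u-v+\tfrac12(u+v)^2\}=A_0(u,v)+(u-v)A_1(u,v).$$
*Moreover, $A_1(0,0)=1$ and $A_1\preceq\exp\{(u+v)^2\}$.*

*Proof.* For $0\le\tau\le1$ let $F_\tau=e^{(u+v)^2/2}\cosh\{\tau(u-v)\}$. The identity holds with $A_0=F_1$ and $A_1=\int_0^1F_\tau\,d\tau$. The upper bound follows from $\cosh x\preceq e^{x^2/2}$. It remains to prove $F_\tau\succeq0$.

Let $\xi$ be standard normal. Then $F_\tau$ is the part of even total degree of $E\exp\{u(\xi+\tau)+v(\xi-\tau)\}$. It is symmetric in $u$ and $v$, so consider the coefficient of $u^pv^j$ with $p\ge j$ and $p+j$ even. This coefficient is
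$$\frac1{p!\,j!}\,E\{(\xi^2-\tau^2)^j(\xi+\tau)^{p-j}\}.$$
On expanding the last factor, the odd powers of $\xi$ contribute nothing. What remains is a nonnegative combination of the numbers
$$E\{(\xi^2-\tau^2)^j\xi^{2l}\}=E(\xi^{2l})\,E\{(\chi^2_{2l+1}-\tau^2)^j\}.$$
All cumulants of $\chi^2_{2l+1}-\tau^2$ are nonnegative, and hence so are all its moments. ∎

We use two forms of the negative solution of Hilbert's tenth problem. Let $\mathcal A\subset\mathbb N_0$ be recursively enumerable.

* There is a finite system of equations of degree at most 2 in $(\ell,k_1,\dots,k_n)$, with integer coefficients, that is solvable in $k\in\mathbb N_0^n$ exactly when $\ell\in\mathcal A$ [13].
* There is also a single polynomial equation with this property and with $n=9$ (Matiyasevich; see [10]).

**Theorem 3.**

(a) *For every recursively enumerable $\mathcal A\subset\mathbb N_0$ there are $d$ and a polynomial map $\ell\mapsto c(\ell)\in\mathbb R^{S_{d,10}}$, with rational coefficients, such that for $\ell\in\mathbb N_0$,*
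$$c(\ell)\in\Theta\iff\ell\notin\mathcal A .$$

(b) *Let $d\ge2$. From $F\in\mathbb Z[k_1,\dots,k_d]$ one can compute a rational $c\in\mathbb R^{S_{d,m}}$, with $m$ bounded in terms of $d$ and $\deg F$, such that $c\in\Theta$ if and only if $F$ has no zero in $\mathbb N_0^d$.*

(c) *There are $d_0$ and $m_0$ such that, for $S=S_{d_0,10}$ and for $S=S_{9,m_0}$, no algorithm decides whether a rational point of the critical hypersurface belongs to $\Theta$.*

*Proof.* Expand $q\in\mathbb Z[k_1,\dots,k_n]$ in falling factorials, $q(k)=\sum_\alpha q_\alpha(k)_\alpha$, and put $Q(z)=\sum_\alpha q_\alpha z^\alpha$. Writing $\Sigma z=z_1+\dots+z_n$, we have
$$Q(z)e^{\Sigma z}=\sum_{k\in\mathbb N_0^n}q(k)\frac{z^k}{k!}.\tag{12}$$
Let $g\ge\deg q$ be a nonnegative integer and set $B(z)=\sum_{|\alpha|\le g}(1+q_\alpha^2)z^\alpha$, so that $B\pm Q\succeq0$. Define
$$P(z,w)=\Sigma z+wQ(z)+\tfrac12w^2B(z)^2.\tag{13}$$
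Apply Proposition 2 with $u=w(B+Q)/2$ and $v=w(B-Q)/2$. This gives
$$e^{P(z,w)}=e^{\Sigma z}A_0(u,v)+w\,Q(z)e^{\Sigma z}\sum_{j\ge0}w^{2j}V_j(z),\tag{14}$$
where $V_0=1$ and $0\preceq V_j\preceq B^{2j}/j!$. The first term has nonnegative coefficients and contains only even powers of $w$.

If $q\ge0$ on $\mathbb N_0^n$, then (12) and (14) show that $e^P\succeq0$. Conversely, the coefficient of $wz^k$ in $e^P$ is $q(k)/k!$. Hence
$$e^P\succeq0\iff q(k)\ge0\text{ for all }k\in\mathbb N_0^n.\tag{15}$$

*Part (a).* Let $f_1=\dots=f_p=0$ be a quadratic system for $\mathcal A$. Take $q=\sum f_i(\ell,k)^2-1$ and $g=4$. Then $q\ge0$ on $\mathbb N_0^n$ exactly when $\ell\notin\mathcal A$. The polynomial (13) has degree 10, and its coefficients are polynomials in $\ell$.

*Part (b).* We remove the extra variable $w$ by storing it in a parity. Take $n=d$ and
$$q(k)=\prod_\pi F(k_{\pi(1)},\dots,k_{\pi(d)})^2-1,$$
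where $\pi$ ranges over all permutations. Let $g$ be the degree of this product, or 0 if $F=0$. Put $\beta=B(\mathbf 1)\ge1$, $\varepsilon=1/(2\beta^2)$ and $h=2g+2$. Define $P_c(t)$ by substituting in (13)
$$z_1=t_1^2,\qquad z_2=t_1^{2h}t_2,\qquad z_i=t_i\ \ (i\ge3),\qquad w=\varepsilon t_1t_2 .$$
If $F$ has no zero, then (15) gives $c\in\Theta$.

If $F$ has a zero, there is $k$ with $q(k)=-1$ and $k_1=\max_ik_i$. We examine the coefficient in $e^{P_c}$ of the monomial $t_1t_2z^k$. This monomial has odd degree in $t_1$, so only the second term of (14) contributes. The monomials $z_i$ are multiplicatively independent, and $w^2=\varepsilon^2z_2^2z_1^{1-2h}$. The required coefficient is therefore $\varepsilon$ times the coefficient of $z^k$ in
$$Q(z)e^{\Sigma z}\sum_{j\ge0}\varepsilon^{2j}\big(z_2^2z_1^{1-2h}\big)^jV_j(z).$$

The term $j=0$ contributes $-1/k!$. For $j\ge1$, the absolute values of the coefficients of the Laurent polynomial $(z_2^2z_1^{1-2h})^jV_jQ$ sum to at most $\beta^{2j+1}/j!$. Each of its monomials $z^\alpha$ has $\alpha_i\ge0$ for $i\ge2$, and
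$$\textstyle\sum_i\alpha_i\le j(3-2h)+(2j+1)g\le0 .$$
The coefficient of $z^k$ in $z^\alpha e^{\Sigma z}$ is either zero or
$$\frac1{(k-\alpha)!}\le\frac1{k!}\prod_i(k_i+1)^{\alpha_i}\le\frac{(k_1+1)^{\sum_i\alpha_i}}{k!}\le\frac1{k!}.$$
The coefficient under examination is thus at most
$$\frac\varepsilon{k!}\Big\{-1+\beta\big(e^{\varepsilon^2\beta^2}-1\big)\Big\}\le\frac\varepsilon{k!}\Big(-1+\frac1{2\beta}\Big)<0,$$
and $c\notin\Theta$.

*Part (c).* Choose $\mathcal A$ recursively enumerable but not recursive. Part (a), and part (b) applied to the equation in nine unknowns, show that membership in $\Theta$ is undecidable for two fixed sets $S$ of the stated form. Whether $\Delta(c)=0$ is decidable by quantifier elimination, and membership is decidable when $\Delta(c)\ne0$ by Theorem 2. It is therefore undecidable on $\{\Delta=0\}$. ∎

**Remark 3.** The polynomial (13) comes from the same formal mixing as the bivariate Hermite distribution. Give the jump $s$ the Poisson rate $\mu_s+\sigma_s\xi$, where $\sigma_s$ and $\mu_s$ are the coefficients of $wB$ and of $\Sigma z+wQ+B(\mathbf 1)\,wB$, respectively. All these numbers are nonnegative, and with $t=(z,w)$,
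$$E\exp\Big\{\sum_s(\mu_s+\sigma_s\xi)(t^s-1)\Big\}=\exp\{P(t)-P(\mathbf 1)\}.$$
The simple answer in Remark 1 comes from the proportionality of $\mu_s$ and $\sigma_s$ in that model.

**Remark 4.** Write $c=c^+-c^-$ in positive and negative parts. Then $c\in\Theta$ exactly when the compound Poisson law with rates $c^-$ is a convolution factor of the one with rates $c^+$. This divisibility question is therefore undecidable for compound Poisson laws on $\mathbb N_0^9$ with finitely many jumps and rational rates. For $d=2$ we prove only the reduction in Theorem 3(b). Decidability of the bivariate problem remains open.

## 5. An estimator for the parametric bootstrap

To resample as in [8], one needs an estimate that lies in $\Theta$. By Theorem 3, one cannot in general check whether a given estimate does. Theorem 2(b) makes that check unnecessary.

Let $X_1,\dots,X_n$, $n\ge2$, be observations in $\mathbb N_0^d$, with empirical pgf $v_n$. By Assumption 1, the map from $c$ to the coefficients of $u^s$, $s\in S$, in $P_c(\mathbf 1+u)-P_c(\mathbf 1)$ is a triangular linear bijection. Define $\hat c_n$ by equating these coefficients to those of $\log v_n(\mathbf 1+u)$ and then truncating each coordinate to $[-n,n]$. This is the method of factorial cumulants.

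Let $j_n$ be the least $j\in\mathbb N_0$ such that
$$a_k\big(\hat c_n+\tfrac jn\mathbf 1\big)\ge0\quad\text{for all }|k|\le(2n)^\kappa,$$
and set
$$\tilde c_n=\hat c_n+\frac{j_n+1}{n}\,\mathbf 1 .$$

**Theorem 4.** *Fix $S$ satisfying Assumption 1.*

(a) *For every sample, $\tilde c_n\in\Theta$, and $\tilde c_n$ is computed with a number of rational operations polynomial in $n$.*

(b) *If the observations are iid Hermite with parameter $c\in\Theta$, then $\sqrt n(\tilde c_n-c)=O_P(1)$.*

(c) *If moreover $c$ is interior to $\Theta$, as is almost every point of $\Theta$, then*
$$\sqrt n(\tilde c_n-c)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i;c)+o_P(1),$$
*where $\psi(X_1;c)$ has mean zero and finite covariance matrix.*

*Proof.* The vector $\hat c_n+n\mathbf 1$ is nonnegative, so $j_n\le n^2$ and $\|\hat c_n+(j_n/n)\mathbf 1\|\le2n$. Theorem 2(b) with $T=2n$, followed by Proposition 1(a), gives $\tilde c_n\in\Theta$. The operation count follows from (1).

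Before truncation, $\hat c_n$ is a polynomial in finitely many sample moments, and its value at the population moments is $c$. All moments are finite. Hence $\hat c_n\to c$ almost surely, and the delta method gives the expansion in (c) for $\hat c_n$.

If $j/n\ge\|\hat c_n-c\|$, then $\hat c_n+(j/n)\mathbf 1\ge c$, so this vector lies in $\Theta$. Therefore
$$\|\tilde c_n-c\|\le2\|\hat c_n-c\|+2/n,$$
which proves (b).

If $c$ is interior, then almost surely $j_n=0$ for large $n$, which gives the expansion for $\tilde c_n$. Finally, $\Theta$ is closed, and $c+\tau\mathbf 1$ is interior whenever $c\in\Theta$ and $\tau>0$. Each line parallel to $\mathbf 1$ thus meets the boundary at most once, so the boundary has measure zero. ∎

The expansion in (c) is the one required in Assumption 1 of [8]. We make no claim about consistency of the bootstrap at boundary points of $\Theta$.

## 6. Examples

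### 6.1. A positive margin with a negative coefficient

Take $S=S_{2,3}$, with $c_{(1,1)}=-1/6$ and all other $c_s=1$. Write $D_{\mathbf 1}=D'+D''$, where $D''$ is the term with $s=(1,1)$. By symmetry suppose that $r_1\ge r_2$. According as $1\ge r_1$, $r_1\ge1\ge r_2$ or $r_2\ge1$, represent $(1,1)$ as
$$(1,0)+(0,1),\qquad(2,1)-(1,0),\qquad(1,2)+(2,0)-(2,1).$$
In each case every vector $s$ used has $r^s\ge r_1r_2$. Subadditivity of $|\sin|$ gives $D''\le3D'$. Hence $D_c\ge D'/2\ge D_{\mathbf 1}/8$, that is, $\Delta(c)\ge1/8$.

By Remark 2, $\tau c\in\Theta$ for all large $\tau$. On the other hand, $a_{(1,1)}(\tau c)=\tau^2-\tau/6$ is negative for $0<\tau<1/6$. A positive margin therefore does not replace the finite check (11).

### 6.2. A bivariate family that detects parity

For $\ell\in\mathbb N_0$ take $q(k)=(2k-\ell)^2-1$. The proof of (15) uses only $B\pm Q\succeq0$, so it applies to
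$$P_\ell(t)=t_1+t_2\{4t_1^2+4(1-\ell)t_1+\ell^2-1\}+\tfrac12t_2^2\{4t_1^2+4(1+\ell)t_1+\ell^2+1\}^2 .$$
Thus $\exp\{P_\ell(t)-P_\ell(\mathbf 1)\}$ is a pgf if and only if $\ell$ is odd. The inverse image of a semialgebraic set under a polynomial curve is a finite union of points and intervals. Consequently, already for bivariate Hermite distributions of degree 6, the whole parameter space cannot be described by finitely many polynomial inequalities.
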